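\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hull}{\mathcal{C}}

\title{A Rounding Proof of Linearity for Instrumental Variable Models With Measurement Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finkelstein, Adams, Saria and Shpitser showed that a class of discrete instrumental variable models, with randomized or confounded instruments, imposes only linear constraints, and that other models can be relaxed to this class. The established proof first removes the instruments' confounders using an equivalence between graphs. It then constructs a joint distribution of potential outcomes, and treats the relaxation separately. We replace all three steps with one inequality: moving the mass in each row of a probability table to the row's best entry cannot decrease a linear objective. Confounding an instrument does not change the row sums, so it needs no argument of its own. The proof requires no positivity assumption, lets instruments have any number of children, and shows that the relaxed model is exactly the convex hull of the original.
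\end{abstract}

\section{Introduction}

When a variable is recorded with error, the data seldom determine its distribution. They may still confine a \textbf{target parameter} to an informative range. If the assumptions of the model can be written as linear constraints, a linear program (LP) finds that range exactly.

Finkelstein et al.\ \cite{fass} develop this approach for discrete data. Their main result, in Section 3 of their paper, concerns assumptions encoded by a latent variable Bayesian network. It has three parts:
\begin{enumerate}
\item If one latent variable confounds everything except a set of randomized instruments, the constraints on the other variables given the instruments are linear (their Proposition 1, adapted from Fine \cite{fine}).
\item The constraints stay the same when instruments are confounded with their children, whether or not the direct edges are kept (by their Proposition 2, due to Evans \cite{evans}).
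\item Other graphs can be relaxed to this class, giving outer bounds.
\end{enumerate}

In this work, we prove the three parts at once, starting from the factorization that defines a Bayesian network. The usual argument takes a distribution in the model and builds a mixture of deterministic mechanisms that reproduces it. We show only that, for any linear objective, \emph{one} deterministic mechanism does at least as well. This is easier, because the mechanism can be chosen greedily. Greedy rounding is a familiar device (see Section \ref{sec:related}). Our observation is that it applies directly to the \emph{joint} table of a variable and its confounded instruments. As a result, the proof uses no equivalence between graphs, no d-separation, no posterior distribution of a confounder, and no coupling of potential outcomes.

Section \ref{sec:base} sets up the model and the LP. Section \ref{sec:graph} contains the proof (Proposition \ref{prop:main}) and reads off the three parts. Section \ref{sec:causal} applies it to causal parameters. For completeness, the appendices give short proofs of the other two propositions of \cite{fass}; the main argument uses neither.

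\section{The model and the LP formulation}
\label{sec:base}

Let $\G$ be a directed acyclic graph. Its \textbf{endogenous variables} have fixed finite state spaces, and some of them, such as the true value of a mismeasured quantity, may be unobserved. Its \textbf{exogenous variables} are unobserved, have arbitrary state spaces, and have no parents.\footnote{The last condition is the usual convention. Deleting the edges into such a variable, and joining its former parents to its children, does not change the model \cite[Lemma 3.7 of the arXiv version]{evans}.} A distribution of the endogenous variables is in the \textbf{model} if it arises by drawing every variable from some conditional distribution given its parents.

Divide the endogenous variables into \textbf{instruments} $\bA$ and the remaining variables $\bX=(X_1,\dots,X_K)$, in any way such that each instrument $A$ is of one of two kinds.
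\begin{enumerate}
\item[(I1)] \emph{Randomized:} $A$ has no parents.
\item[(I2)] \emph{Confounded with $X_i$:} the only parent of $A$ is an exogenous variable $U_A$, whose children are exactly $A$ and $X_i$.
\end{enumerate}
Every graph has such a division, since $\bA$ may be empty. Write $\bA_0$ for the randomized instruments, $\bA_i$ for those confounded with $X_i$, and $\bU_i$ for the parents of $\bA_i$. Let $\bH$ collect all other exogenous variables, and let $\bZ_i$ consist of $\bA_i$ and the endogenous parents of $X_i$. Given values $(\ba,\bx)$, the symbols $\ba_i$ and $\bz_i$ denote the corresponding subvectors.

The instruments are mutually independent, so their distribution $\pi$ is a product. In particular $\pi(\ba)=\prod_{i=0}^K\pi(\ba_i)$, where an empty block contributes $1$. We fix $\pi$, which is known when the instruments are observed, and write $\M_\pi$ for the distributions in the model with this margin.

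A \textbf{deterministic mechanism} is a tuple $f=(f_1,\dots,f_K)$ in which $f_i$ maps values of $\bZ_i$ to values of $X_i$. There are finitely many. With $[\,\cdot\,]$ denoting an indicator, define
\begin{align}
\label{eq:hull}
P_f(\ba,\bx)=\pi(\ba)\prod_{i=1}^K[x_i=f_i(\bz_i)],
\qquad
\Hull_\pi=\Big\{\sum_f\psi_fP_f:\ \psi_f\ge0,\ \sum_f\psi_f=1\Big\}.
\end{align}
The LP of \cite{fass} optimizes over $\Hull_\pi$. Its vectors of potential outcomes are the tuples $f$, and its variables are the products $\pi(\ba)\psi_f$. The task is therefore to compare $\M_\pi$ with $\Hull_\pi$.

We use the usual separation test for membership in a convex hull:
\begin{align}
\label{eq:test}
\text{if }\ \eta(P)\le\max_f\eta(P_f)\ \text{ for every linear function }\eta,\ \text{ then }\ P\in\Hull_\pi.
\end{align}
Indeed, if $P\notin\Hull_\pi$ and $Q$ is the nearest point of $\Hull_\pi$, then $\eta=\langle P-Q,\cdot\,\rangle$ satisfies $\eta(P_f)\le\eta(Q)<\eta(P)$ for all $f$.

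\section{Graphical constraints}
\label{sec:graph}

\subsection{Rounding in the IV model}

The idea is visible in the instrumental variable (IV) model $A\to X\to Y$, with a latent common parent $\Lambda$ of $X$ and $Y$. Given $\Lambda=\lambda$, the distribution is a product of two tables,
\[
P(a,x,y\mid\lambda)=P(a,x\mid\lambda)\,P(y\mid x,\lambda).
\]
Row $a$ of the first table sums to $\pi(a)$, and row $x$ of the second sums to $1$. A linear objective is linear in each table separately. Without lowering it, we can concentrate each row of the first table on a single entry, and then do the same for the second. The result is some $P_f$. If $A$ and $X$ share a confounder of their own, neither the displayed formula nor the row sums change, and the same reasoning applies.

\subsection{Graphs with multiple and non-randomized instruments}

\begin{proposition}
\label{prop:main}
For every graph $\G$, with instruments as in Section \ref{sec:base}, and every product distribution $\pi$:
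\begin{enumerate}
\item[(a)] $\M_\pi\subseteq\Hull_\pi$, and $\M_\pi$ contains every $P_f$;
\item[(b)] if some $\Lambda\in\bH$ is a parent of every $X_i$, then $\M_\pi=\Hull_\pi$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $P\in\M_\pi$ and let $\eta$ be linear. Since $P$ is the average of the distributions $P^{\bh}$ obtained by fixing $\bH=\bh$, there is an $\bh$ with $\eta(P)\le\eta(P^{\bh})$. The only children of $\bU_i$ are $\bA_i$ and $X_i$, so each $\bU_i$ integrates out of the factorization separately:
\begin{align}
\label{eq:tables}
P^{\bh}(\ba,\bx)=\pi(\ba_0)\prod_{i=1}^K w_i(\bz_i,x_i),
\qquad
w_i(\bz_i,x_i)=E_{\bU_i}\big[P(\ba_i\mid\bU_i)\,P(x_i\mid\bz_i,\bU_i,\bh)\big].
\end{align}
The table $w_i$ is nonnegative, and its row $\bz_i$ sums to $\pi(\ba_i)$.

With the other tables held fixed, the value of $\eta$ on the product \eqref{eq:tables} is a linear function of the entries of $w_i$. In each row $\bz_i$, move all the mass to a column $f_i(\bz_i)$ whose coefficient is largest in that row. This does not decrease $\eta$. After doing so for $i=1,\dots,K$ in turn, the tables are $\pi(\ba_i)[x_i=f_i(\bz_i)]$ and the product is $P_f$. Hence $\eta(P)\le\eta(P_f)$, and $P\in\Hull_\pi$ by \eqref{eq:test}.

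Conversely, give the instruments the distribution $\pi$, making each confounded instrument $A$ a copy of $U_A$. Each $X_i$ can then read $\bZ_i$ from its parents, and setting $X_i=f_i(\bZ_i)$ generates $P_f$. In case (b), let $\Lambda$ select $f$ with probability $\psi_f$. This generates $\sum_f\psi_fP_f$.
\end{proof}

The first two parts of the main result of \cite{fass} are a special case.

\begin{corollary}
\label{cor:linear}
Let $\Lambda$ be an exogenous variable whose descendants are exactly its children, the endogenous variables $\bX$. Suppose that the remaining variables $\bA$ are observed, and that each has a single child, which lies in $\bX$. Then the distributions $P(\bX\mid\bA)$ allowed by the graph are exactly
\begin{align}
\label{eq:conditional}
P(\bx\mid\ba)=\sum_f\psi_f\prod_{i=1}^K[x_i=f_i(\bz_i)],
\qquad \psi_f\ge0,\quad\sum_f\psi_f=1,
\end{align}
where $\ba$ ranges over the values with $\pi(\ba)>0$. They form the solution set of finitely many linear inequalities. The same set results if any number of the variables in $\bA$ are each given a new latent parent shared with their child, with or without deleting the edge to that child.
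\end{corollary}

\begin{proof}
Every edge of the original graph points into $\bX$, so the variables in $\bA$ are of kind (I1). The modifications turn some of them into kind (I2) and leave every $\bZ_i$ unchanged. Apply Proposition \ref{prop:main}(b) and divide by $\pi(\ba)$ to get \eqref{eq:conditional}. Finally, the convex hull of finitely many points in Euclidean space is an intersection of finitely many closed half-spaces (Weyl's theorem, \cite[Theorem 1.1]{ziegler}).
\end{proof}

Weyl's theorem serves only to eliminate $\psi$, as it does in earlier treatments. The LP does not need it.

\subsection*{Application: Sharp bounds under measurement error}

Suppose that Proposition \ref{prop:main}(b) applies, the instruments are observed, and the target parameter $\eta$ is linear in $P$. Agreement with the observed margin is a linear condition on $P$. So are assumptions such as $P(X\ne Y)\le\epsilon$, for a proxy $Y$ of $X$. Collect these conditions into a system $BP\le b$, and consider the program
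\begin{align}
\label{eq:lp}
\text{objective:}\quad&\sum_f\psi_f\,\eta(P_f)\\\nonumber
\text{constraints:}\quad&\sum_f\psi_f\,BP_f\le b,\qquad\sum_f\psi_f=1,\qquad\psi_f\ge0.
\end{align}
Since $\M_\pi=\Hull_\pi$, its feasible objective values are exactly the values of $\eta$ compatible with the graph, the data and the assumptions. The feasible set is compact and convex. When it is nonempty, these values therefore fill the interval from the minimum to the maximum. \hfill\qedsymbol

\subsection{Bounds for non-linear models}

The relaxation in \cite{fass} replaces confounders $U_A$ of kind (I2) by edges $A\to X_i$. It then adds a common latent parent to all variables that still have parents. Call the resulting graph $\G'$. Take its parentless endogenous variables as the instruments of both $\G$ and $\G'$; in $\G$, each of them is of kind (I1) or (I2).

\begin{corollary}
\label{cor:outer}
The model $\M_\pi(\G')$ is the convex hull of $\M_\pi(\G)$.
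\end{corollary}

\begin{proof}
The two graphs have the same sets $\bZ_i$, and so the same $\Hull_\pi$. Apply Proposition \ref{prop:main}(a) to $\G$ and Proposition \ref{prop:main}(b) to $\G'$.
\end{proof}

Thus \eqref{eq:lp} gives outer bounds under $\G$, which is the third part of the main result. Moreover, no convex relaxation of $\M_\pi(\G)$ is smaller. The bounds may still fail to be sharp, because a mixture can match the data when none of its components does.

For one non-linear model, the binary Markov chain, \cite{fass} give sharp bounds in closed form. Appendix \ref{app:chain} derives them without the nested optimization used there.

\begin{proposition}[{\cite[Proposition 3]{fass}}]
\label{prop:chain}
Fix the joint distribution of a discrete variable $A$, all of whose values have positive probability, and a non-constant binary variable $Y$. Put $p_y=P(Y=y)$, and let $m_y$ and $M_y$ be the infimum and supremum over $a$ of $P(Y=y\mid A=a)$. As $X$ ranges over binary variables with $A\perp Y\mid X$ and $X\not\perp Y$, the possible values of $P(X=1)$ are exactly
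\[
(0,1)\ \cap\bigcup_{y\in\{0,1\}}\left[\frac{p_y-m_y}{1-m_y},\ \frac{p_y}{M_y}\right].
\]
\end{proposition}

The intersection with $(0,1)$ matters only when $A\perp Y$. In that case the bounds $0$ and $1$ are approached but not attained.

\section{Causal parameters and constraints}
\label{sec:causal}

Proposition \ref{prop:main} also covers counterfactuals, because a table of potential outcomes is itself a finite variable. Read $\G$ as a structural equation model, in which each variable is a function of its parents and its own independent noise. Let $R_i$ be the random function that maps each setting of $\bZ_i\setminus\bA_i$ to the value $X_i$ would take under it, with $\bA_i$ left at its natural value. Write $\bR=(R_1,\dots,R_K)$.

\begin{corollary}
\label{cor:causal}
Under the condition of Proposition \ref{prop:main}(b), the possible distributions of $(\bA,\bR)$ with $\bA\sim\pi$ are exactly those obtained by drawing $f$ from some distribution $\psi$, independently of $\bA$, and setting $R_i=f_i(\bA_i,\cdot\,)$.
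\end{corollary}

\begin{proof}
Each $R_i$ is a function of $\bA_i$, $\bU_i$, $\bH$ and the noise of $X_i$. Apply Proposition \ref{prop:main}(a) to the graph in which $R_i$ replaces $X_i$ and has parents $\bA_i,\bU_i,\bH$. A deterministic mechanism for that graph maps each value of $\bA_i$ to a function of $\bZ_i\setminus\bA_i$, which is the same as specifying a function $f_i$ of $\bZ_i$. Conversely, the network built at the end of the proof of Proposition \ref{prop:main} has $R_i=f_i(\bA_i,\cdot\,)$, with $f$ selected by $\Lambda$.
\end{proof}

By recursive substitution, $(\bA,\bR)$ determines the factual variables and all potential outcomes under interventions that avoid the confounded instruments. The probability of any event in these variables is therefore linear in $\psi$. Average treatment effects and monotonicity assumptions of this kind can be placed in \eqref{eq:lp}, and the bounds remain sharp. Interventions on a confounded instrument are excluded, as they are in \cite{fass}.

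\section{Related work}
\label{sec:related}

The linearity result is due to \cite{fass}, building on Fine \cite{fine}, Balke and Pearl \cite{balke}, Bonet \cite{bonet} and Evans \cite{evans}. For randomized instruments, the shortest proofs we know construct $\psi$. One takes all potential outcomes to be independent given $\Lambda$ and checks the margins \cite{fine}. Another adjoins uniform noise, inverts distribution functions, and groups the latent values by the mechanism they induce \cite[Section 2.2.2]{scarani}. Confounded instruments are first reduced to randomized ones, by Evans' equivalence or by the d-separation calculation in \cite{fass}. Fritz \cite{fritz} gives the corresponding equivalence for Bell experiments.

Later work uses the same representation by potential outcomes to reach other classes of graphs. Sachs et al.\ \cite{sachs23} obtain linear programs, and valid relaxations, when the graph splits into two mutually unconfounded sides. Sachs et al.\ \cite{sachs26} derive all constraints when each confounded component has at most one latent variable. Bellot \cite{bellot} characterizes linearity when each component has at most two, which includes an instrument confounded with the treatment. Proposition \ref{prop:main} allows any number of latent variables in a component, but only in the pattern of Section \ref{sec:base}, and it does not subsume these results.

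The principle behind our rounding step is classical: a multilinear function on a product of simplices is maximized at a vertex. It underlies the mapping theorem of Zadeh and Desoer \cite{zadeh} and the computation of classical bounds for Bell inequalities \cite{brunner}. Improving one table at a time is the single policy updating of Lauritzen and Nilsson \cite{lauritzen}. What we add is its use on the tables \eqref{eq:tables}, whose rows sum to instrument probabilities, which removes the need for the reduction and the construction together. In Appendix \ref{app:chain}, the observation that the two mixture components must bracket the observed conditional probabilities is found in Henry et al.\ \cite{henry}.

\section{Discussion}

We have derived the main result of \cite{fass} from one factorization and one rounding step. The argument separates the roles of the assumptions. The row sums of the tables place every model inside the polytope $\Hull_\pi$, and the common confounder is needed only to fill that polytope. For randomized instruments alone, Fine's construction is also short, and our proof is a dual argument of similar length. The saving is that the same few lines prove the whole result, including confounded instruments and the relaxation. The proof does not supply a formula for $\psi$, but none is needed to compute bounds, since the LP searches over $\psi$ itself.

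\begin{thebibliography}{99}

\bibitem{balke} A.~Balke and J.~Pearl. Counterfactual probabilities: Computational methods, bounds and applications. In \emph{Uncertainty in Artificial Intelligence}, 1994.

\bibitem{bellot} A.~Bellot. A graphical criterion for linear causal bounds. arXiv:2611.33950, 2026.

\bibitem{bonet} B.~Bonet. Instrumentality tests revisited. In \emph{Uncertainty in Artificial Intelligence}, 2001.

\bibitem{brunner} N.~Brunner, D.~Cavalcanti, S.~Pironio, V.~Scarani, and S.~Wehner. Bell nonlocality. \emph{Reviews of Modern Physics}, 86:419--478, 2014.

\bibitem{evans} R.~J. Evans. Graphs for margins of Bayesian networks. \emph{Scandinavian Journal of Statistics}, 43:625--648, 2016. arXiv:1408.1809.

\bibitem{fine} A.~Fine. Hidden variables, joint probability, and the Bell inequalities. \emph{Physical Review Letters}, 48:291--295, 1982.

\bibitem{fass} N.~Finkelstein, R.~Adams, S.~Saria, and I.~Shpitser. Partial identifiability in discrete data with measurement error. arXiv:2012.12449, 2020. Conference version in \emph{Uncertainty in Artificial Intelligence}, PMLR 161:1798--1808, 2021. Our numbering refers to the arXiv version.

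\bibitem{fritz} T.~Fritz. Beyond Bell's theorem: Correlation scenarios. \emph{New Journal of Physics}, 14:103001, 2012.

\bibitem{henry} M.~Henry, Y.~Kitamura, and B.~Salani\'e. Partial identification of finite mixtures in econometric models. \emph{Quantitative Economics}, 5:123--144, 2014.

\bibitem{lauritzen} S.~L. Lauritzen and D.~Nilsson. Representing and solving decision problems with limited information. \emph{Management Science}, 47:1235--1251, 2001.

\bibitem{sachs26} M.~C. Sachs, E.~E. Gabriel, R.~J. Evans, and A.~Sj\"olander. Deriving complete constraints in hidden variable models. arXiv:2601.11242, 2026.

\bibitem{sachs23} M.~C. Sachs, G.~Jonzon, A.~Sj\"olander, and E.~E. Gabriel. A general method for deriving tight symbolic bounds on causal effects. \emph{Journal of Computational and Graphical Statistics}, 32, 2023. arXiv:2003.10702.

\bibitem{scarani} V.~Scarani. The device-independent outlook on quantum physics. Lecture notes, arXiv:1303.3081, 2013.

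\bibitem{shachter} R.~D. Shachter. Evaluating influence diagrams. \emph{Operations Research}, 34:871--882, 1986.

\bibitem{zadeh} L.~A. Zadeh and C.~A. Desoer. \emph{Linear System Theory}. McGraw-Hill, 1963.

\bibitem{ziegler} G.~M. Ziegler. \emph{Lectures on Polytopes}. Springer, 1995.

\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{prop:chain}}
\label{app:chain}

\begin{proof}
Let $t=P(X=1)$. Since $X\not\perp Y$, we have $0<t<1$, and we can choose $y$ so that $q_x=P(Y=y\mid X=x)$ satisfies $q_0<q_1$. Each $P(Y=y\mid A=a)$ is a weighted average of $q_0$ and $q_1$, so $0\le q_0\le m_y$ and $M_y\le q_1\le1$. Substituting into $p_y=(1-t)q_0+tq_1$ gives
\begin{align}
\label{eq:chain}
tM_y\ \le\ p_y\ \le\ (1-t)m_y+t.
\end{align}
As $M_y\ge p_y>0$ and $m_y\le p_y<1$, this says exactly that $t$ lies in the interval indexed by $y$.

Conversely, let $t\in(0,1)$ satisfy \eqref{eq:chain} for some $y$. Put $q_0=sm_y$ and $q_1=M_y+s(1-M_y)$. As $s$ runs from $0$ to $1$, the quantity $(1-t)q_0+tq_1$ runs from the left side of \eqref{eq:chain} to the right side, so it equals $p_y$ for some $s$. For this $s$ we have $q_1-q_0=(1-s)M_y+s(1-m_y)>0$. Define a Markov chain $A\to X\to Y$ by
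\[
P(X=1\mid A=a)=\frac{P(Y=y\mid A=a)-q_0}{q_1-q_0}\in[0,1],
\qquad P(Y=y\mid X=x)=q_x.
\]
It reproduces the distribution of $(A,Y)$ and has $P(X=1)=(p_y-q_0)/(q_1-q_0)=t$. It also has $X\not\perp Y$, because $0<t<1$ and $q_0\ne q_1$.
\end{proof}

\section{Confounded instruments with general state spaces}
\label{app:general}

Proposition 2 of \cite{fass} is stated for an arbitrary Bayesian network. The main text does not need it, but we include a proof by the standard reversal of an edge \cite{shachter}. State spaces here are standard Borel.

\begin{proposition}[\cite{evans,fass}]
Let $A$ be a parentless vertex of $\G$ whose only child is $B$. Form $\G_1$ by adding a latent common parent $U$ of $A$ and $B$, and form $\G_2$ from $\G_1$ by deleting the edge $A\to B$. The three graphs give the same model for the variables of $\G$.
\end{proposition}

\begin{proof}
Making $A$ a copy of $U$ shows that the model of $\G$ lies in that of $\G_2$. The latter lies in the model of $\G_1$, since $B$ may ignore $A$. In $\G_1$, write $P(du)P(da\mid u)=P(da)P(du\mid a)$ and let $c$ denote the values of the other parents of $B$. Integrating out $u$ leaves the factorization of $\G$, with $\int P(db\mid a,c,u)\,P(du\mid a)$ as the conditional distribution of $B$.
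\end{proof}

\end{document}
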